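\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Optimal deterministic equivalent of concentrated sums]{Optimal deterministic equivalent of sums of concentrated matrices and of sample covariance matrices with dependent columns}
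\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the resolvent of the sum of two independent $p\times p$ Hermitian random matrices. Each summand satisfies a martingale form of Lipschitz concentration and a non-degeneracy condition, with no independence, decay of correlations or invariance inside it. We prove that the deterministic equivalent given by matrix-valued subordination holds down to distance $p^{-1+\eps}$ from the bulk of the spectrum, with the optimal error. This was known for summands rotated by a Haar matrix.

As applications, we obtain the optimal rate $p^{-1+\eps}$ in Kolmogorov distance on regular intervals. We also prove the optimal local law in the bulk for sample covariance matrices whose columns form only $(\log p)^2$ independent blocks, each block being an arbitrary non-degenerate Lipschitz function of a Gaussian vector.
\end{abstract}

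\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a $p\times n$ random matrix with $p$ and $n$ comparable, and let $K=\frac1nXX^\top$. The limiting spectral distribution of $K$ was found in \cite{MP67}, and it persists when only the columns of $X$ are independent, provided their quadratic forms concentrate \cite{BZ08}. Finer questions call for a deterministic equivalent \cite{HLN07}, that is, a non-random matrix $\bG(z)$ which approximates the resolvent $\cG_K(z)=(K-z)^{-1}$. Louart and Couillet \cite{LC18,Lou21} built such equivalents from concentration of measure. This hypothesis is stable under Lipschitz maps, so it covers data generated from Gaussian noise by a neural network. For concentrated matrices with i.i.d.\ columns and bounded $z$, Chouard \cite{Cho22} proved that $\|\E\cG_K-\bG\|_F=O(n^{-1/2}(\Im z)^{-9})$, and deduced the rate $n^{-1/70}$ in Kolmogorov distance. The optimal estimates near the real axis, called local laws, were known for linearly dependent coordinates \cite{KY17}. They have since been obtained for independent columns with concentrated quadratic forms, in \cite{FMPW26} for the trace and in \cite{MM26} for all directions.

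The setting of \cite{Cho22} combines two different hypotheses: the whole matrix is concentrated, and it is made of $n$ independent pieces. The works above exploit the second one column by column. For trajectories, augmented samples or orthogonalized features, however, only groups of columns are independent. Equivalents for augmented data are given in \cite{MDH26} away from the spectrum, and the local law of \cite{EKS19} for correlated entries requires a decay of the cumulants of all orders. We ask how much independence a local law needs once concentration is available.

Some is necessary. Conjugate by a Haar matrix the diagonal matrix with entries $j/p+g_j/\sqrt p$, where the $g_j$ are independent Gaussian variables clipped to $[-1,1]$. The result is concentrated, but its eigenvalue counting function has fluctuations of order $p^{1/4}$, whereas a local law allows only $p^\eps$. We show that two independent pieces are enough. If $A$ and $B$ are independent, concentrated and non-degenerate, in a sense made precise below, then $A+B$ satisfies the optimal local law.

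The closest earlier results concern $D+UD'U^*$, with $D,D'$ deterministic and $U$ Haar distributed. After the work of Kargin \cite{Kar15}, Bao, Erd\H os and Schnelli reached the scale $\Im z\gg p^{-2/3}$ by concentration on the group \cite{BES16}. They then obtained the optimal scale, the optimal rate and the edge \cite{BES17a,BES17b,BES20} through an exact decomposition of the Haar measure. This model is one instance of our theorem, whose proof uses no invariance. Without invariance the equivalent is not a multiple of the identity, and it is given by operator-valued subordination \cite{Bia98,Voi00,BMS17}. For Gaussian matrices with small covariance, an operator-valued free model was shown in \cite{BBvH23} to describe the spectrum on much larger scales.

Applying concentration directly to the resolvent loses a factor $(\Im z)^{-1/2}$. We apply it only to the bounded matrices $R_A=(A-\omega_A)^{-1}$ and $R_B=(B-\omega_B)^{-1}$, where $\omega_A,\omega_B$ are the subordination matrices. The resolvent equals $(R_A^{-1}+R_B^{-1}-\bG^{-1})^{-1}$, an identity which underlies Haagerup's approach to the $R$-transform \cite{Haa97}. We replace $R_A$ and $R_B$ in it by their conditional expectations at two separate times. For Wigner matrices and equal times, this is essentially the method of characteristics \cite{HL19,vSW19}. In general, the drift created by one summand is estimated by freezing that summand and revealing the other. Gronwall's lemma would lose a power of $p$ in the resulting system. We avoid this loss by showing that the squared modulus of the interpolated resolvent almost solves a system which dominates it. The two-time interpolation and this comparison are the new ingredients. Products of resolvents were followed along characteristics in other models, for instance in \cite{CES24}.

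\section{Setting}

\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Lipschitz constants on spaces of matrices refer to $\|\cdot\|_F$. We set $\Re M=(M+M^*)/2$ and $\Im M=(M-M^*)/2i$. Hermitian matrices are ordered as quadratic forms, and scalars are identified with multiples of the identity.

For $H\in\C^{p\times p}$ Hermitian and $z=E+i\eta$ with $\eta>0$, let $\cG_H(z)=(H-z)^{-1}$. The Stieltjes transform of a measure is $g_\mu(z)=\int(\lambda-z)^{-1}\mu(d\lambda)$. The empirical spectral distribution $\mu_H$ has transform $p^{-1}\Tr\cG_H$. The eigenvector distribution $\mu_{H,x}$ in the direction of a unit vector $x$ has transform $x^*\cG_Hx$. For an interval $I$, we let $\Delta_I(\mu,\nu)$ be the supremum of $|\mu(J)-\nu(J)|$ over intervals $J\subset I$. When $I$ carries both measures, it bounds their Kolmogorov distance.

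All objects may depend on $p$, except a constant $L\geq1$ which we enlarge when convenient. The constants $c,C>0$ depend only on $L$. An event holds with overwhelming probability (w.o.p.) if, for every $D$, its probability is at least $1-p^{-D}$ for large $p$. We write $\xi\prec\zeta$ if $|\xi|\leq p^\eps\zeta$ w.o.p.\ for every $\eps>0$. Such statements are uniform in all deterministic parameters.

\subsection{Main results}
Given a filtration $(\cF_t)_{0\le t\le1}$ satisfying the usual conditions, we write $\E_t$ and $\Var_t$ for the conditional expectation and variance, and we set $V_t(A)=\E_t[(A-\E_tA)^2]$.

\begin{defi}\label{DefConc}
A Hermitian random matrix $A\in\C^{p\times p}$ is \emph{regularly concentrated} if there is a filtration, with $\cF_0$ trivial and $A$ measurable for $\cF_1$, such that:
\begin{enumerate}
\item $\|A\|\leq L$ almost surely.
\item For every real $1$-Lipschitz function $f$, the martingale $f_t=\E_tf(A)$ is continuous and $d\langle f\rangle_t\leq \frac Lp\,dt$.
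\item For every $t$ with $1/p\leq1-t\leq1/L$, we have $V_t(A)\geq(1-t)/L$ w.o.p.
\end{enumerate}
\end{defi}

Condition (2) implies that $f(A)$ has Gaussian tails at scale $p^{-1/2}$, which is the notion of concentration used in \cite{Cho22}. It holds for every $O(p^{-1/2})$-Lipschitz function of a standard Gaussian or uniformly log-concave vector. Condition (3) says that $Ax$ is not determined too early, for any vector $x$. It excludes, for example, diagonal matrices. Proposition \ref{Examples} and Lemma \ref{BlockND} give examples.

For bounded Hermitian random matrices $A$ and $B$, consider the equations
\begin{equation}\label{Sub}
\omega_A+\omega_B+\bG^{-1}=z,\qquad \E(A-\omega_A)^{-1}=\E(B-\omega_B)^{-1}=\bG .
\end{equation}
By \cite[Theorem 2.2]{BMS17}, they have a unique solution in deterministic matrices with $\Im\omega_A,\Im\omega_B\geq\eta$, and this solution is analytic in $z$. Moreover $\bG$ is the matrix-valued Stieltjes transform of the sum of copies of $A$ and $B$ that are free with amalgamation over $\C^{p\times p}$. Thus
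\begin{equation}\label{Rep}
\bG(z)=\int\frac{\boldsymbol\nu(d\lambda)}{\lambda-z},
\end{equation}
where $\boldsymbol\nu$ is a positive semi-definite matrix-valued measure of total mass $I_p$. It is carried by $\R^+$ if $A,B\geq0$. We will allow approximate solutions of \eqref{Sub}.

\begin{defi}\label{DefReg}
Let $|z|\leq L$. A deterministic invertible matrix $\bG$, with $\rho:=p^{-1}\Im\Tr\bG>0$, is a \emph{regular equivalent} at $z$ if $\omega_A+\omega_B+\bG^{-1}=z$ for deterministic matrices which satisfy the following, and likewise for $B$:
\begin{enumerate}
\item[(a)] $\|\omega_A\|\leq L$ and $\rho/L\leq\Im\omega_A\leq L\rho$.
\item[(b)] $\Re(\theta_A(A-\omega_A))\geq1/L$ almost surely, for a deterministic $\theta_A\in\C$ of modulus one.
\item[(c)] $\|\E(A-\omega_A)^{-1}-\bG\|_F\leq Lp^{-1/2}$.
\end{enumerate}
\end{defi}

In the bulk, where $\rho$ is of order one, (b) follows from (a) with $\theta_A=i$. Other values of $\theta_A$ cover the outer edges.

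\begin{thm}\label{Main}
Let $A$ and $B$ be independent and regularly concentrated, and let $H=A+B$. Fix $\tau>0$. Let $\bG$ be a regular equivalent at $z=E+i\eta$, with $p\eta\rho\geq p^\tau$. Then, for deterministic $T\in\C^{p\times p}$ and unit vectors $x,y$:
\[
\big|\Tr T(\cG_H(z)-\bG)\big|\prec\frac{\|T\|_F}{\sqrt p\,\eta},\qquad
\big|x^*(\cG_H(z)-\bG)y\big|\prec\sqrt{\frac\rho{p\eta}} .
\]
The same bounds hold with $(A-\omega_A)^{-1}$ in place of $\bG$, and $T,x,y$ may then be arbitrary measurable functions of $A$.
\end{thm}

\begin{rem}
The choice $T=I_p/p$ gives the error $(p\eta)^{-1}$ for the Stieltjes transform. In the bulk the theorem applies for $\eta\geq p^{-1+\eps}$. Up to the factors $p^\eps$, this range and both bounds are already optimal for Gaussian Wigner matrices.

Condition (c) is a bound of the same form as the main theorem of \cite{Cho22}, and it is only required at a macroscopic distance from the spectrum of each summand. Theorem \ref{Main} turns these two global estimates into the optimal local estimate for the sum.
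\end{rem}

\subsection{Application to Kolmogorov distances}

\begin{thm}\label{Kolmo}
Let $H$ be as in Theorem \ref{Main}. Let $\bG(z)$ be of the form \eqref{Rep}, and assume that it is a regular equivalent for all $E$ in an interval $I$ and all $\eta\in(0,1]$. Set $\nu=p^{-1}\Tr\boldsymbol\nu$. Then, for every deterministic unit vector $x$:
\[
\Delta_I(\mu_H,\nu)\prec\frac1p,\qquad \Delta_I(\mu_{H,x},x^*\boldsymbol\nu x)\prec\frac1{\sqrt p},\qquad \max_v|x^*v|^2\prec\frac1p,
\]
where $v$ ranges over the unit eigenvectors of $H$ with eigenvalue in $I$.
\end{thm}

For isotropic summands the equivalent is the ordinary free convolution. Recall that the subordination functions of $\nu=\alpha\boxplus\beta$ satisfy $g_\alpha(\omega_A)=g_\beta(\omega_B)=g_\nu$, $\omega_A+\omega_B+1/g_\nu=z$ and $\Im\omega_A,\Im\omega_B\geq\eta$. This is the case $p=1$ of \eqref{Sub}.

\begin{cor}\label{Iso}
Let $I_A,I_B\subset[-L,L]$ be deterministic intervals containing the spectra of $A$ and $B$. Let $\alpha,\beta$ be probability measures on $I_A,I_B$ with variances at least $1/L$, and let $\nu=\alpha\boxplus\beta$. Assume that $\bG=g_\nu(z)I_p$ and the subordination functions satisfy (c), with $|z|\le L$. Then $\bG$ is a regular equivalent, so that the theorems above apply, in each of the following cases:
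\begin{enumerate}
\item[(i)] $|g_\nu(z)|\leq L$ and $\Im g_\nu(z)\geq1/L$.
\item[(ii)] $\omega_A(z)$ and $\omega_B(z)$ are at distance at least $1/L$ from $I_A$ and $I_B$ respectively.
\end{enumerate}
\end{cor}

By Schur's lemma, (c) holds with $\alpha=\E\mu_A$ and $\beta=\E\mu_B$ as soon as each law is invariant under conjugation by some irreducible group. Sign changes and cyclic shifts of the coordinates suffice. If (ii) holds along the whole real axis, we obtain the rate $p^{-1+\eps}$ for the full Kolmogorov distance. A separation of this type is proved at the edges in \cite{BES20}, for densities with power-law behavior of exponent in $(-1,1)$.

\subsection{Application to sample covariance matrices}
When the data contain polylogarithmically many independent blocks, condition (3) and the regularity of the equivalent follow from a lower bound on ordinary variances.

\begin{ass}\label{AssBlocks}
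Let $X=(X_1,\dots,X_k)\in\R^{p\times n}$, where $X_i\in\R^{p\times m}$ and $n=km$.
\begin{enumerate}
\item $1/L\leq p/n\leq L$, the integer $k$ is even, and $k\geq(\log p)^2$.
\item $X_i=\Phi(\xi_i)$, where the $\xi_i$ are independent standard Gaussian vectors of any dimension and $\Phi$ is $L$-Lipschitz.
\item $\|\E X\|\leq L\sqrt n$, and $\Var(x^*X_1y)\geq1/L$ for all unit $x\in\C^p$, $y\in\C^m$.
\end{enumerate}
\end{ass}

Split $n^{-1/2}X$ into two halves of $k/2$ blocks, and cap their singular values at a large constant $L_1=L_1(L)$. Call the results $Y'$ and $Y''$, and set $A=Y'Y'^\top$ and $B=Y''Y''^\top$. Then $K=\frac1nXX^\top$ equals $A+B$ with probability at least $1-2e^{-p}$, by \eqref{Net} below. Let $\bG$ solve \eqref{Sub}, and let $\nu=p^{-1}\Tr\boldsymbol\nu$. Since $A$ and $B$ have the same law, $\omega_A=\omega_B$ and
\[
\bG=\E\Big(A-\frac{z-\bG^{-1}}2\Big)^{-1}.
\]

\begin{thm}\label{Blocks}
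Under Assumptions \ref{AssBlocks}, let $I\subset[1/L,L]$ be an interval of length at least $1/L$ on which $\nu(d\lambda)\geq d\lambda/L$. Fix $\tau>0$. Then, for $E\in I$, $p^{-1+\tau}\leq\eta\leq1$, and deterministic $T$ and unit vectors $x,y$:
\[
\big|\Tr T(\cG_K-\bG)\big|\prec\frac{\|T\|_F}{\sqrt p\,\eta},\qquad \big|x^*(\cG_K-\bG)y\big|\prec\frac1{\sqrt{p\eta}} .
\]
The three conclusions of Theorem \ref{Kolmo} hold for $K$. In particular $\Delta_I(\mu_K,\nu)\prec1/p$.
\end{thm}

\begin{rem}
Independent columns, as in \cite{Cho22,FMPW26,MM26}, correspond to $m=1$. Here $m$ may be as large as $n/(\log p)^2$. One cannot expect the equivalent to depend on covariances alone at this precision. Uniformly random blocks of orthogonal columns of norm $\sqrt p$ have the covariance of standard Gaussian blocks, but they change $p^{-1}\E\Tr K^2$ by an amount of order $1/k$.

Our concentration hypothesis is more restrictive than the tail bounds of \cite{Cho22} and the quadratic form bounds of \cite{MM26}. We do not treat the edges in Theorem \ref{Blocks}. We also do not know whether, in general, condition (3) of Definition \ref{DefConc} can be replaced by $V_0(A)\geq1/L$.
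\end{rem}

\subsection{Organization of the paper}
Section 3 collects the concentration tools. Section 4 introduces the interpolated resolvent and computes its evolution. Section 5 is the core of the paper and bounds its drift. Theorem \ref{Main} is deduced in Section 6. The two applications are proved in Sections 7 and 8.

\section{Concentration framework}

Let $\xi$ have a density $e^{-V}$ with $\nabla^2V\geq1$, for instance a standard Gaussian vector. Lipschitz functions of $\xi$ have Gaussian tails \cite{BGL14}. If $Z$ is a centered $d_1\times d_2$ matrix which is an $\ell$-Lipschitz function of $\xi$, the usual net argument (see \cite[Section 3]{Cho22}) gives
\begin{equation}\label{Net}
\Pp\big(\|Z\|\geq C\ell(\sqrt{d_1+d_2}+r)\big)\leq e^{-r^2},\qquad r\geq0.
\end{equation}
Capping the singular values is the Frobenius projection on a ball for the spectral norm, so it is $1$-Lipschitz. We control its effect with the elementary inequality
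\begin{equation}\label{Trunc}
V_t(A)\geq\tfrac12V_t(A^0)-\E_t\|A-A^0\|^2 .
\end{equation}

\begin{prop}\label{Examples}
\begin{enumerate}
\item[(i)] Every $O(p^{-1/2})$-Lipschitz function of $\xi$ satisfies condition (2) of Definition \ref{DefConc}.
\item[(ii)] Let $A^0$ be real symmetric with density $e^{-pV}$, where $1/L\leq\nabla^2V\leq L$, and $\|\E A^0\|\leq L$. Then $A^0$ equals w.o.p.\ a regularly concentrated matrix.
\item[(iii)] Let $D$ be real diagonal, with $\|D\|\leq L$ and $\mu_D$ of variance at least $1/L$. If $U$ is Haar distributed on $SO(p)$ or $SU(p)$, then $UDU^*$ is regularly concentrated.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We use stochastic localization \cite{Eld13}. Let $W$ be an independent Brownian motion, and let $\cF_t$ be generated by $(r'\xi+W_{r'})_{r'\leq r}$, where $r=t/(1-t)$. The conditional law of $\xi$ has a potential with Hessian $\nabla^2V+r$, and the bracket of $\E_tf(\xi)$ is $\|\Cov_t(f(\xi),\xi)\|^2dr$. For $1$-Lipschitz $f$, the Brascamp--Lieb inequality bounds it by $(1+r)^{-2}dr=dt$. When $\xi$ is standard Gaussian, this filtration is that of a Brownian motion with value $\xi$ at time $1$.

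(ii) Apply (i) to $\xi=\sqrt{p/L}\,A^0$. The conditional Hessian is at most $L^2+r$, so the Cram\'er--Rao inequality gives $\Cov_t(\xi)\geq(1-t)/L^2$. For real unit $x$, each of the $p$ coordinates of $A^0x$ thus has conditional variance at least $c(1-t)/p$. Hence $V_t(A^0)\geq c(1-t)$. Cap the singular values at a large constant, and conclude by \eqref{Net}, \eqref{Trunc} and Markov's inequality.

(iii) Write $U=U_0$, where $(U_{-r})_{r\geq0}$ is the stationary Brownian motion with generator $\Delta/2p$ for the Frobenius metric. Let $P_r$ be its semigroup, and let $\cF_t$ be the past at time $-r$, where $t=e^{-r/8}$. The Ricci curvature is at least $p/8$ for $p\geq4$ \cite{Mec19}. Hence $\|\nabla P_rf\|\leq e^{-r/16}$ for $1$-Lipschitz $f$ \cite{BGL14}, and the bracket of $P_rf(U_{-r})$ is at most $8\,dt/p$. This gives (2).

The semigroup multiplies the traceless parts of $UDU^*$ and $UD^2U^*$ by the same factor $q$, equal to $e^{-r/2}$ for $SO(p)$ and to $e^{-r}$ for $SU(p)$. We may assume $\Tr D=0$. Then
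\[
V_t=(q-q^2)U_{-r}D^2U_{-r}^*+(1-q)p^{-1}\Tr D^2\geq(1-t)/L. \qedhere
\]
\end{proof}

\begin{lem}\label{UnifND}
If $A$ is regularly concentrated, then w.o.p.\ $V_t(A)\geq c(1-t)$ simultaneously for all $t\leq1-1/p$.
\end{lem}

\begin{proof}
Consider the $O(\log p)$ times $t_j=1-2^j/p\geq1-1/L$, $j\geq0$. Let $\Omega_j$ be the event that (3) fails at $t_j$. By Doob's inequality, w.o.p.\ $\Pp(\Omega_j|\cF_t)\leq1/2$ for all $j$ and $t$. Given $t\leq1-1/p$, the smallest $t_j\geq t$ satisfies $1-t_j\geq(1-t)/2L$. Therefore $V_t\geq\E_tV_{t_j}\geq(1-t)/4L^2$. This holds for all rational $t$, and then for all $t$ by continuity.
\end{proof}

The next lemma is a form of the matrix Freedman inequality \cite{Tro11,BGM18}.

\begin{lem}\label{Mart}
Let $(N_u)_{u\leq1}$ be a continuous martingale of square matrices of size at most $2p$, with $N_0=0$. Assume that the brackets $\int_0^udN\,dN^*$ and $\int_0^udN^*dN$ are bounded by a real process $v_u\leq p^{100}$. Then w.o.p., for all $u$:
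\[
\|N_u\|\leq(v_u+p^{-100})^{1/2}\log p .
\]
\end{lem}

\begin{proof}
Let $\tilde N$ be the Hermitian dilation of $N$, and let $\theta>0$. The divided differences of the exponential satisfy $\frac{e^a-e^b}{a-b}\leq\frac{e^a+e^b}2$. By It\^o's formula, $\Tr\exp(\theta\tilde N_u-\frac{\theta^2}2\int_0^ud\tilde N\,d\tilde N)$ is therefore a positive supermartingale. So, with probability at least $1-4pe^{-\ell}$, we have $\|N_u\|\leq\theta v_u/2+\ell/\theta$ for all $u$. Take $\ell=(\log p)^2/8$, use a union bound over the powers of two $\theta\in[p^{-60},p^{60}]$, and optimize in $\theta$.
\end{proof}

We call a finite family of matrices $(K_\alpha)$ \emph{diffuse} if $\|\sum c_\alpha K_\alpha\|_F^2\leq\frac Cp\sum|c_\alpha|^2$ for all complex $c_\alpha$. By duality, it is equivalent that $\sum|\Tr TK_\alpha|^2\leq\frac Cp\|T\|_F^2$ for all $T$. The adjoint family is then diffuse as well. The second part of the following lemma is a variant of the crossing estimate of \cite{BBvH23}.

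\begin{lem}\label{Cross}
Let $K_\alpha\in\C^{2p\times p}$ and $M_\beta\in\C^{p\times p}$ be diffuse families, and let $\cK[Y]=\sum K_\alpha YK_\alpha^*$. Then $\|\cK[Y]\|\leq Cp^{-1/2}\|Y\|_F\leq C\|Y\|$. Moreover, for all matrices $U,V$, the matrices $N_\beta=\cK[UM_\beta V]$ satisfy
\[
\sum_\beta N_\beta N_\beta^*\leq\frac C{p^2}\|V\|^2\cK[UU^*],\qquad \sum_\beta N_\beta^*N_\beta\leq\frac C{p^2}\|U\|^2\cK[V^*V].
\]
\end{lem}

\begin{proof}
By Cauchy--Schwarz, $\|\cK[xy^*]\|\leq C/p$ for unit vectors. The first claim follows from the singular value decomposition of $Y$. Next, using that $(M_\beta)$ and then $(K_\alpha^*)$ are diffuse:
\begin{align*}
\sum_{\beta,j}|x^*N_\beta e_j|^2&\leq\frac Cp\sum_j\Big\|\sum_\alpha VK_\alpha^*e_j\,x^*K_\alpha U\Big\|_F^2
\leq\frac Cp\|V\|^2\sum_i\Big\|\sum_\alpha(x^*K_\alpha Ue_i)K_\alpha^*\Big\|_F^2\\
&\leq\frac C{p^2}\|V\|^2\sum_{i,\alpha}|x^*K_\alpha Ue_i|^2=\frac C{p^2}\|V\|^2\,x^*\cK[UU^*]x .
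\end{align*}
The last claim follows by taking adjoints.
\end{proof}

\section{Properties of the interpolated resolvent}

In Sections 4--6 we work under the hypotheses of Theorem \ref{Main}. We realize $A$ and $B$ on a product space, so that their filtrations $\cF^A$ and $\cF^B$ are independent. We have $\|\bG\|,\|\bG^{-1}\|\leq C$ and $\Im\bG=\bG(\Im\omega_A+\Im\omega_B-\eta)\bG^*$. Together with $\rho>0$ and $p\eta\rho\geq1$, this gives
\begin{equation}\label{Basic}
\Im\bG\leq C\rho,\qquad \rho\leq C,\qquad c/p\leq\eta\leq C\rho .
\end{equation}

\subsection{Definition and first bounds}
Let $R_A=(A-\omega_A)^{-1}$ and $R_B=(B-\omega_B)^{-1}$. For $t,u\in[0,1]$, set
\begin{gather*}
a_t=\E[R_A|\cF^A_t],\qquad b_u=\E[R_B|\cF^B_u],\\
G_{t,u}=\big(a_t^{-1}+b_u^{-1}-\bG^{-1}\big)^{-1},\qquad s=s(t,u)=2-t-u+\frac\eta\rho .
\end{gather*}
Then $G_{1,1}=\cG_H(z)$, and $c/p\leq s\leq C$. We often drop the indices.

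\begin{prop}\label{Bounds}
These matrices are well defined and continuous in $(t,u)$, and $\|G\|\leq1/\eta$. We have
\begin{equation}\label{Boundary}
\|a_t\|+\|a_t^{-1}\|\leq C,\qquad c\rho\leq\Im a_t\leq C\rho,\qquad\|G_{t,0}-a_t\|_F\leq Cp^{-1/2},
\end{equation}
and likewise for $b_u$ and $G_{0,u}$. Moreover w.o.p., for all $(t,u)$:
\begin{equation}\label{Ward}
\|G\|\leq\frac C{\rho s},\qquad c\rho s\,Q\leq\Im G\leq C\rho s\,Q\quad\text{for }Q\in\{GG^*,G^*G\}.
\end{equation}
\end{prop}

\begin{proof}
By Definition \ref{DefReg}, $\|R_A\|\leq L$ and $\|R_A^{-1}\|\leq2L$. Also
\[
\Re(\bar\theta_AR_A)=R_A\,\Re(\theta_A(A-\omega_A))\,R_A^*\geq c,\qquad\Im R_A=R_A(\Im\omega_A)R_A^* .
\]
Taking conditional expectations proves the first two bounds in \eqref{Boundary}. By (c), $\|b_0^{-1}-\bG^{-1}\|_F\leq Cp^{-1/2}$, which gives the third. The map $A\mapsto R_A$ is $L^2$-Lipschitz on the support of $A$, so condition (2) applies to its linear functionals. In particular $a_t$ is continuous.

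Since $-\Im(a^{-1})=a^{-1}(\Im a)(a^*)^{-1}$, we have $-\Im(a_t^{-1})=\Im\omega_A+D^A_t$, where
\[
D^A_t=a^{-1}\,\E_t\big[(R_A-a)(\Im\omega_A)(R_A-a)^*\big]\,(a^*)^{-1}\geq0 .
\]
Using $\omega_A+\omega_B+\bG^{-1}=z$, we obtain
\[
D:=-\Im\big(a_t^{-1}+b_u^{-1}-\bG^{-1}\big)=\eta+D^A_t+D^B_u\geq\eta .
\]
Hence $G$ exists, $\|G\|\leq\|D^{-1}\|$, and $\Im G=GDG^*=G^*DG$. It remains to show that $c\rho s\leq D\leq C\rho s$.

For a unit vector $x$, each coordinate of $R_A^*x$ has conditional variance at most $C(1-t)/p$, by (2). So $D^A_t\leq C\rho(1-t)$. In the other direction, $(R_A-a)^*(a^*)^{-1}x=R_A^*(y-Ax)$, where $y=((a^*)^{-1}+\omega_A^*)x$ is $\cF^A_t$-measurable. Thus
\[
x^*D^A_tx\geq c\rho\,\E_t\|y-Ax\|^2\geq c\rho\,x^*V_t(A)x .
\]
We apply Lemma \ref{UnifND} if $t\leq1-1/p$. Otherwise $\rho(1-t)\leq C\eta$, and the term $\eta$ in $D$ suffices. The same holds for $B$.
\end{proof}

\subsection{Evolution equations}
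Let $dM^B_u=b_u^{-1}\,db_u\,b_u^{-1}$, and view $M^B$ as a martingale in $\R^{2p^2}$. By (2) and \eqref{Boundary}, its bracket has a predictable density, which we may take to be a covariance matrix of norm at most $C/p$ for every $u$. The columns of its square root form a diffuse family $(M_\beta)$ of $p\times p$ matrices. We define a map with values in $\C^{2p\times2p}$, and name three of its blocks:
\[
\cK^B_u[Y]=\sum_\beta\binom{M_\beta}{M_\beta^*}Y\binom{M_\beta}{M_\beta^*}^{\!*}=\begin{pmatrix}\cS^+[Y]&\cS[Y]\\ \cdot&\cS^-[Y]\end{pmatrix}.
\]
Thus $dM\,Y\,dM=\cS[Y]du$, $dM\,Y\,dM^*=\cS^+[Y]du$ and $dM^*Y\,dM=\cS^-[Y]du$, where $M=M^B$. We define $\cK^A_t$ in the same way from $a_t$. Both maps are of the type considered in Lemma \ref{Cross}.

\begin{prop}\label{Ito}
Fix $t$, and let $\Xi=\Xi_{t,u}=\cS[G_{t,u}-b_u]$. In the filtration $(\cF^A_1\vee\cF^B_u)_u$, the process $M$ is a martingale and
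\begin{align}
dG&=G\,dM\,G+G\,\Xi\,G\,du,\label{dG}\\
d(GG^*)&=2\Re(G\,dM\,GG^*)+2\Re(G\,\Xi\,GG^*)\,du+G\,\cS^+[GG^*]\,G^*du,\label{dGG}\\
d(G^*G)&=2\Re(G^*G\,dM\,G)+2\Re(G^*G\,\Xi\,G)\,du+G^*\cS^-[G^*G]\,G\,du.\label{dGG2}
\end{align}
\end{prop}

\begin{proof}
The martingale property follows from independence. By It\^o's formula, $d(b^{-1})=-dM+dM\,b\,dM$ and $dG=-G\,d(b^{-1})\,G+G\,dM\,G\,dM\,G$. This is \eqref{dG}, and the product rule gives the other two equations.
\end{proof}

The same equations hold in $t$ for fixed $u$, with the roles of $A$ and $B$ exchanged.

\section{Control of the drift}

\begin{thm}\label{Drift}
Fix $\eps\in(0,\tau/4)$. W.o.p., there is a set $\mathcal B\subset[0,1]$ of Lebesgue measure at most $p^{-100}$ such that, for all $u\notin\mathcal B$ and all $t$:
\[
\|\Xi_{t,u}\|\leq\frac{Cp^{2\eps}}{p\rho\,s(t,u)} .
\]
\end{thm}

\subsection{Reformulation as a self-improving bound}
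We write $Y\preceq(P,Q)$ when $\left(\begin{smallmatrix}P&Y\\Y^*&Q\end{smallmatrix}\right)\geq0$. For $P,Q>0$, this means $\|P^{-1/2}YQ^{-1/2}\|\leq1$. The relation is preserved by sums, by integrals, and by increasing $P$ and $Q$. It implies $UYV\preceq(UPU^*,V^*QV)$, and therefore $\cK[Y]\preceq(\cK[P],\cK[Q])$. We always have $Y\preceq(\|Y\|,\|Y\|)$.

Let $\delta\in(0,1]$ be a constant, to be chosen in terms of $L$ and $\eps$. The constants $c,C$ below do not depend on it. Set
\begin{equation}\label{Phi}
\phi(s)=\frac{(p/s)^\eps}{p\rho},\qquad\text{so that}\qquad cp^\eps\leq p\rho\,\phi(s)\leq Cp^{2\eps},\qquad\frac{\phi(s)}{\rho s}\leq Cp^{-\tau/2}.
\end{equation}
We introduce two random weights and the corresponding relative error:
\begin{gather*}
W^+=\cK^A_t[GG^*]+\frac\delta s,\qquad W^-=\cK^A_t[G^*G]+\frac\delta s,\\
\Lambda^A(t,u)=\phi(s)^{-1}\big\|(W^+)^{-1/2}\,\cK^A_t[G-a_t]\,(W^-)^{-1/2}\big\| .
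\end{gather*}
We define $\Lambda^B(t,u)$ in the same way, using $\cK^B_u$ and $G-b_u$.

For fixed $t$, the map $\cK=\cK^A_t$ is measurable at time $u=0$, so we may apply it to \eqref{dG}--\eqref{dGG2}. Let $N^0$, $N^+$, $N^-$ be the three martingale parts obtained. They are determined by these identities, so they are jointly measurable in $t$ and the randomness. Let $w=\max(\|W^+\|,\|W^-\|)$. By Lemmas \ref{Cross} and \ref{Mart}, w.o.p.\ for all $u$:
\begin{equation}\label{MartBounds}
\begin{split}
\|N^0_u\|&\leq C\log p\,\Big(p^{-2}\int_0^u\|G\|^2w\,du'+p^{-100}\Big)^{1/2},\\
\|N^\pm_u\|&\leq C\log p\,\Big(p^{-2}\int_0^u\|G\|^4w\,du'+p^{-100}\Big)^{1/2}.
\end{split}
\end{equation}
Call $t$ \emph{good} if \eqref{MartBounds} holds for all $u$, and define good times $u$ by exchanging $A$ and $B$. By Fubini's theorem and Markov's inequality, w.o.p.\ both sets of bad times have measure at most $p^{-100}$.

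We fix an outcome for which this property and \eqref{Ward} hold. The rest of the proof is deterministic. All integrands below are bounded by $p^{10}$, so bad times contribute at most $p^{-90}$ to any integral. For $\sigma\geq0$, let $\Lambda(\sigma)$ be the supremum of the quantities $\Lambda^A(t,u)$ with $t$ good and $\Lambda^B(t,u)$ with $u$ good, over the region $s(t,u)\geq\sigma$. An empty supremum is zero.

\begin{prop}\label{Improve}
There are $\delta,\kappa>0$, depending only on $L$ and $\eps$, such that for large $p$ and all $\sigma$, the bound $\Lambda(\sigma)\leq1$ implies $\Lambda(\sigma)\leq1-\kappa$.
\end{prop}

\subsection{Proof of the self-improving bound}
Assume $\Lambda(\sigma)\leq1$. By symmetry, it suffices to bound $\Lambda^A(t,u)$ for a good $t$ and for $s=s(t,u)\geq\sigma$. Write $\cK=\cK^A_t$ and $J=\cK[I_p]+\delta$. Integrals are over $u'\in[0,u]$. Their integrands are evaluated at $(t,u')$, and $s'=s(t,u')\geq s$.

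\subsubsection{First step: size of the weights}
At every point $(t,u')$ we have $\|\cK[G-a]\|\leq\phi(s')w$. We also have $\cK[\Im G]=\cK[\Im a]+\Im\cK[G-a]$. By \eqref{Boundary} and \eqref{Ward},
\[
w\leq\frac C{s'}+\frac{C\phi(s')}{\rho s'}\,w .
\]
By \eqref{Phi} the last term can be absorbed, so
\begin{equation}\label{Apriori}
w\leq C/s',\qquad\|\cK[G-a]\|\leq C\phi(s')/s'=o(\rho).
\end{equation}
Using now both sides of \eqref{Boundary} and \eqref{Ward}, we get, for $p$ large in terms of $\delta$:
\begin{equation}\label{TwoSided}
cJ/s'\leq W^\pm(t,u')\leq CJ/s' .
\end{equation}

Suppose that $u'$ is good. Then $\Lambda^B(t,u')\leq1$, so \eqref{Apriori} also holds for the objects attached to $B$. Extracting the blocks of $\cK^B_{u'}$ gives
\begin{gather}
\Xi\preceq\phi(s')\Big(\cS^+[GG^*]+\frac\delta{s'},\ \cS^-[G^*G]+\frac\delta{s'}\Big),\label{XiDom}\\
\|\Xi\|\leq C\phi(s')/s',\qquad\|\cS^+[GG^*]\|+\|\cS^-[G^*G]\|\leq C/s'.\label{XiNorm}
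\end{gather}

\subsubsection{Second step: the weights are supersolutions}
Consider the positive semi-definite matrices
\[
F^+=\cK\big[G\,\cS^+[GG^*]\,G^*\big],\qquad F^-=\cK\big[G^*\cS^-[G^*G]\,G\big].
\]
By \eqref{TwoSided} and \eqref{XiNorm}, $F^\pm\leq CJ/s'^2$ at good times. We claim that
\begin{equation}\label{Super}
\int F^\pm\,du'\leq W^\pm(t,u).
\end{equation}
It is essential that no constant appears in this inequality. Applying $\cK$ to \eqref{dGG} and dropping the non-negative initial value gives
\[
\int F^+du'\leq\cK[GG^*](t,u)-N^+_u-2\Re\int\cK[G\,\Xi\,GG^*]\,du' .
\]
By \eqref{MartBounds}, \eqref{Ward} and \eqref{Apriori}, $\|N_u^+\|\leq C\log p/(p\rho^2s^2)$. This is $o(1/s)$, because $p\rho^2s\geq p^\tau$. At good times,
\[
\|\cK[G\,\Xi\,GG^*]\|\leq\|\Xi G\|\,\|\cK[GG^*]\|\leq\frac{C\phi(s')}{\rho s'^3},
\]
and the integral of this bound is $o(1/s)$ by \eqref{Phi}. For large $p$, the term $\delta/s$ in $W^+$ absorbs both errors and the bad times. The argument for $F^-$ is the same, starting from \eqref{dGG2}.

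\subsubsection{Third step: contraction}
By \eqref{dG},
\[
\cK[G_{t,u}-a_t]=\cK[G_{t,0}-a_t]+N^0_u+\int\cK[G\,\Xi\,G]\,du' .
\]
The first term has norm at most $C/p$, by \eqref{Boundary} and Lemma \ref{Cross}. The second has norm at most $C\log p/(p\rho s)$, by \eqref{MartBounds}. Together with the bad times, they contribute $o(\phi(s)/s)$ in norm. By \eqref{XiDom}, the integral over good times is $\preceq(P^+,P^-)$, where
\[
P^\pm=\int_{\text{good}}\phi(s')F^\pm\,du'+\delta\int\frac{\phi(s')}{s'}\,W^\pm(t,u')\,du' .
\]
From now on $W^\pm$ stands for $W^\pm(t,u)$. By \eqref{TwoSided} and $F^\pm\leq CJ/s'^2$, there is a constant $c_1>0$ such that the integral of $F^\pm$ over the good times with $s'\leq(1+c_1)s$ is at most $W^\pm/2$. At these times $\phi(s')\leq\phi(s)$. At the other times $\phi(s')\leq q\phi(s)$, where $q=(1+c_1)^{-\eps}<1$. With \eqref{Super}, we obtain
\[
\int_{\text{good}}\phi(s')F^\pm\,du'\leq\Big(q+\frac{1-q}2\Big)\phi(s)W^\pm=(1-3\kappa)\,\phi(s)W^\pm,\qquad\kappa:=\frac{1-q}6 .
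\]
By \eqref{TwoSided}, the second term of $P^\pm$ is at most $C\delta\phi(s)W^\pm$. We choose $\delta$ so that $C\delta\leq\kappa$. Finally $W^\pm\geq\delta/s$, so for large $p$ the terms of norm $o(\phi(s)/s)$ are $\preceq\kappa\phi(s)(W^+,W^-)$. Summing the three contributions gives
\[
\cK[G_{t,u}-a_t]\preceq(1-\kappa)\,\phi(s)\,(W^+,W^-).
\]
This proves Proposition \ref{Improve}. \qed

\begin{proof}[Proof of Theorem \ref{Drift}]
For the fixed outcome, $G$ is uniformly continuous on $[0,1]^2$, the maps $\cK^A_t$ are uniformly bounded, and $W^\pm\geq\delta/s$. Hence the functions $u\mapsto\Lambda^A(t,u)$ are uniformly equicontinuous, and so are the functions $t\mapsto\Lambda^B(t,u)$. Choose $h>0$ such that they all vary by at most $\kappa$ on intervals of length $h$. By \eqref{Boundary} and Lemma \ref{Cross}, $\Lambda^A(t,0)$ and $\Lambda^B(0,u)$ are at most $Cp^{-\eps}/\delta\leq1-\kappa$.

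If $s(t,u)\geq\sigma-h$, then either $u\leq h$ or $s(t,u-h)\geq\sigma$, and similarly in $t$. Therefore $\Lambda(\sigma)\leq1-\kappa$ implies $\Lambda(\sigma-h)\leq1$, which Proposition \ref{Improve} improves to $\Lambda(\sigma-h)\leq1-\kappa$. Starting from a large multiple of $h$, we reach $\Lambda(0)\leq1$ in finitely many steps. So \eqref{XiNorm} holds for every good $u$ and every $t$, and the theorem follows from \eqref{Phi}.
\end{proof}

\section{Proof of the main result}

\subsection{First equivalent}
We take $t=1$ and write $G_u=G_{1,u}$, so that $s=1-u+\eta/\rho$. Then $G_1=\cG_H(z)$ and $\|G_0-R_A\|_F\leq Cp^{-1/2}$. The test objects $x,y,T$ may depend on $A$, since they are then measurable at time $u=0$. All estimates below hold w.o.p.

The martingale part of $x^*G_uy$ has bracket at most $\frac Cp\|G^*x\|^2\|Gy\|^2du$. Its drift is at most $\|\Xi\|\,\|G^*x\|\,\|Gy\|$ in modulus. By \eqref{Boundary} and \eqref{Ward}, $\Im G_0\leq C_0\rho$ for a constant $C_0$. Let $u_*$ be the first time at which $x^*(\Im G_u)x=2C_0\rho$, or $u_*=1$ if there is none. Up to this time, \eqref{Ward} gives
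\begin{equation}\label{Col}
\|G_ux\|^2+\|G_u^*x\|^2\leq C/s .
\end{equation}
By Lemma \ref{Mart} and Theorem \ref{Drift}, we deduce, for $y=x$ and $u\leq u_*$:
\begin{equation}\label{IsoBound}
|x^*(G_u-G_0)y|\leq\frac{C\log p}{\sqrt{ps}}+\frac{Cp^{2\eps}}{p\rho s} .
\end{equation}
The right side is $o(\rho)$ because $p\rho^2s\geq p^\tau$. Hence $u_*=1$, and \eqref{Col} holds on $[0,1]$ for any given unit vector. Then \eqref{IsoBound} follows for any pair $x,y$. At $u=1$ it gives $|x^*(G_1-G_0)y|\leq Cp^{2\eps}\sqrt{\rho/(p\eta)}$.

Now let $\|T\|_F=1$. We apply \eqref{Col} to the canonical basis and to the normalized columns of $T$. This gives $\|G_u\|_F^2\leq Cp/s$ and $\|G_uT\|_F^2\leq C/s$. The bracket density and the drift of $\Tr TG_u$ are then bounded, at good times for the latter, by
\[
\frac Cp\|GTG\|_F^2\leq\frac C{p\rho^2s^3}\qquad\text{and}\qquad\|GT\|_F\|G\|_F\|\Xi\|\leq\frac{Cp^{2\eps}}{\sqrt p\,\rho s^2} .
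\]
Integrating and using Lemma \ref{Mart}, we get $|\Tr T(G_1-G_0)|\leq Cp^{2\eps}/(\sqrt p\,\eta)$.

Here $\eps$ is arbitrarily small. By \eqref{Basic}, $p^{-1/2}$ is at most a constant times each of the two error terms of Theorem \ref{Main}. So we may replace $G_0$ by $R_A$, which proves the last assertion of that theorem.

\subsection{Second equivalent}
If $T$ is deterministic, condition (2) gives $|\Tr T(R_A-\E R_A)|\prec p^{-1/2}\|T\|_F$, and (c) gives the same bound for $\Tr T(\E R_A-\bG)$. This includes $T=yx^*$. We may therefore replace $R_A$ by $\bG$, and Theorem \ref{Main} is proved. \qed

\section{Bounds in Kolmogorov distance}

We use an inversion formula in the manner of Pleijel \cite{Ple63}. For a probability measure $\mu$, let
\[
\Psi_\mu(z)=\frac1\pi\int\Big(\frac\pi2-\arctan\frac{\lambda-E}\eta\Big)\mu(d\lambda).
\]
Differentiating in $E$ and $\eta$ shows that $\|\nabla(\Psi_\mu-\Psi_\nu)\|=|g_\mu-g_\nu|/\pi$. Moreover,
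\begin{equation}\label{Pleijel}
\Big|\mu((-\infty,E])-\Psi_\mu(z)+\frac\eta\pi\Re g_\mu(z)\Big|\leq C\eta\,\Im g_\mu(z),
\end{equation}
and the same holds for the open half-line. Indeed, for a point mass at distance $r\eta$ from $E$, the left side equals $\frac1\pi|\arctan\frac1r-\frac r{1+r^2}|$, which is at most $C/(1+r^2)$. The general case follows by integration.

\begin{proof}[Proof of Theorem \ref{Kolmo}]
Fix $\tau\in(0,1)$. For $E\in I$, the function $\eta\mapsto\eta\rho(E+i\eta)$ is continuous and non-decreasing. By \eqref{Basic}, it tends to $0$ with $\eta$ and is at least $c$ at $\eta=1$. Let $\eta_E\geq c/p$ be a point where it equals $p^{\tau-1}$.

Apply Theorem \ref{Main} on a $p^{-10}$-net of the region $\{E\in I,\ \eta_E\leq\eta\leq1\}$. The resolvent and $\bG$ are $Cp^2$-Lipschitz there, so its bounds hold simultaneously in the whole region. At $z=E+i\eta_E$ they give, with $\Im\bG\leq C\rho$,
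\[
\eta\,\Im g_\mu(z)\prec p^{\tau-1}\qquad\text{for }\mu\in\{\mu_H,\ \nu,\ \mu_{H,x},\ x^*\boldsymbol\nu x\}.
\]
They also show that the terms $\eta\,\Re g$ of the random and deterministic measures differ by $\prec p^{\tau-1}$.

Given $E,E'\in I$, join $E+i\eta_E$ to $E'+i\eta_{E'}$ by three segments, through $E+i$ and $E'+i$. Along this path, the integral of $|g_{\mu_H}-g_\nu|$ is $\prec1/p$, and that of $|x^*(\cG_H-\bG)x|$ is $\prec p^{-1/2}$. Applying \eqref{Pleijel} at both ends proves the first two claims, since $\tau$ is arbitrary. Finally, if $v$ has eigenvalue $E\in I$, then $|x^*v|^2\leq\eta_E\,\Im g_{\mu_{H,x}}(E+i\eta_E)$, which gives the third.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Iso}]
The scalar subordination equations give
\[
\Im\omega_B=\eta+\frac{\Im\omega_A}{2|g_\nu|^2}\iint\frac{|\lambda-\lambda'|^2\,\alpha(d\lambda)\alpha(d\lambda')}{|\lambda-\omega_A|^2|\lambda'-\omega_A|^2},
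\]
and the same identity with the roles exchanged. So $\Im\omega_A$ and $\Im\omega_B$ are comparable as soon as $g_\nu$, $\omega_A$ and $\omega_B$ are bounded.

In case (i), $|g_\nu|\geq1/L$ forces $|\omega_A|,|\omega_B|\leq2L$. Also $\Im\omega_A+\Im\omega_B\geq\Im g_\nu/|g_\nu|^2\geq L^{-3}$. Hence both imaginary parts are at least $c$, and we are in case (ii).

In case (ii), let $d$ be the distance from $\omega_A$ to $I_A$. By convexity there is $\theta_A$ with $\Re(\theta_A(\lambda-\omega_A))\geq d$ on $I_A$. This gives (b), and $d/(d+2L)^2\leq|g_\nu|\leq1/d$. It follows that $\omega_B=z-g_\nu^{-1}\int\frac{\lambda}{\lambda-\omega_A}\alpha(d\lambda)$ is bounded, and so is $\omega_A$. Finally $\rho=\Im\omega_A\int|\lambda-\omega_A|^{-2}\alpha(d\lambda)$ is comparable to $\Im\omega_A$, and likewise to $\Im\omega_B$. This is (a).
\end{proof}

\section{Application to sample covariance matrices}

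We work under Assumptions \ref{AssBlocks}. Let $Y_i=X_i/\sqrt n$ and $A^0=\sum_iY_iY_i^\top$, where sums run over $i\leq k/2$. Note that $m/p$ is of order $1/k$, and that $\|\E Y_i\|\leq Lk^{-1/2}$ because the blocks have the same mean. By \eqref{Net}, $A=A^0$ outside an event of probability $e^{-p}$, and $\|A^0\|$ has bounded moments of every order. We check the two remaining hypotheses of Theorem \ref{Main}.

\subsection{Non-degeneracy}

\begin{lem}\label{BlockND}
The matrices $A$ and $B$ are regularly concentrated.
\end{lem}

\begin{proof}
We use the Brownian filtration of $(\xi_i)_{i\leq k/2}$. The matrix $A$ is bounded and is a $Cp^{-1/2}$-Lipschitz function of these vectors, so only (3) needs a proof. Let $\sigma=1-t$, $\bar Y_i=\E_tY_i$ and $Z_i=Y_i-\bar Y_i$. Given $\cF_t$, the $Z_i$ are independent, centered, $C\sqrt{\sigma/p}$-Lipschitz functions of standard Gaussian vectors.

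If $\sigma$ is below a small constant, then w.o.p.
\begin{equation}\label{Frame}
\sum_i\bar Y_i\bar Y_i^\top\leq C,\qquad c\leq\bar Y_i^\top\bar Y_i\leq C\quad\text{for all }i.
\end{equation}
The upper bounds follow from \eqref{Net}. For a unit $y\in\R^m$, we have $\E\|\bar Y_iy\|^2=\E\|Y_iy\|^2-\E\|Z_iy\|^2\geq c-C\sigma$. By concentration, $\|\bar Y_iy\|\geq c$ with probability at least $1-e^{-cp}$. A net with $C^m=e^{o(p)}$ points then gives the lower bound.

Assume \eqref{Frame}, and let $x\in\R^p$ be a unit vector. The variance of a vector means the sum of the variances of its coordinates. We have
\[
x^\top V_t(A^0)x=\sum_i\Var_t(Y_iY_i^\top x)\geq c\sum_i\Var_t\big(\bar Y_i^\top\bar Y_i\,Y_i^\top x+\bar Y_i^\top Z_i\,Y_i^\top x\big).
\]
By \eqref{Net}, $\E_t\|\bar Y_i^\top Z_i\|^4\leq C(\sigma/k)^2$ and $\E_t\|Y_i^\top x\|^4\leq C(\|\bar Y_i^\top x\|^2+1/k)^2$. Hence $\sum_i\E_t\|\bar Y_i^\top Z_iY_i^\top x\|^2\leq C\sigma/k$. The inequality $\Var(U+U')\geq\frac12\Var U-\E\|U'\|^2$ now gives
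\[
V_t(A^0)\geq c\sum_iP_i-C\sigma/k,\qquad P_i:=\E_t[Z_iZ_i^\top].
\]
The $P_i$ are independent, with $0\leq P_i\leq C\sigma/k$. The Hermite expansion shows that $\E\Var_tf\geq\sigma\Var f$ for every square integrable function $f$ of a Gaussian vector. So $\E P_i\geq\sigma/(Lk)$ by Assumption \ref{AssBlocks}(3).

The matrix Chernoff inequality \cite{Tro12} states that if independent $p\times p$ matrices satisfy $0\leq P_i\leq r$ and $\sum\E P_i\geq\mu$, then $\sum P_i\geq\mu/2$ with probability at least $1-pe^{-\mu/8r}$. Thus $\sum_iP_i\geq\sigma/4L$ with probability at least $1-pe^{-ck}$. Since $k\geq(\log p)^2$, we get $V_t(A^0)\geq c\sigma$ w.o.p. We pass to $A$ by \eqref{Trunc} and Markov's inequality.
\end{proof}

\subsection{Regularity of the equivalent}
Write $\omega=\omega_A=\omega_B$ and $S=z-\omega=\omega+\bG^{-1}$. By \eqref{Sub},
\begin{equation}\label{SG}
\E[AR_A]=S\bG=\tfrac12(1+z\bG).
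\end{equation}

\begin{lem}\label{BlockReg}
For large $p$, all $E\in I$ and all $\eta\in(0,1]$, we have $\Im\omega\geq c$ and $\|\omega\|\leq C$.
\end{lem}

\begin{proof}
Suppose that $\Im\omega\geq\beta$ at a point $z$, for a fixed $\beta\in(0,1]$. We will show that this implies $\Im\omega\geq2\beta_0-O_\beta(k^{-1/2})$, where $\beta_0\in(0,1]$ depends only on $L$. We have $\Im\omega\geq1$ at $\eta=1$, and $\omega$ is continuous. So the lower bound follows by taking $\beta=\beta_0$ and decreasing $\eta$.

We first bound $S$. For a unit vector $x$, the random vector $y=R_A\bG^{-1}x-x$ is centered, and $(A-\omega)(x+y)$ is deterministic. Hence $\E[y^*(A-\omega)y]=-\E[y^*Ax]$. Taking imaginary parts gives $(\E\|y\|^2)^{1/2}\leq C/\beta$. Since $Sx=\E[A(x+y)]$, the matrices $S$, $\omega$ and $\bG^{-1}$ have norm at most $C/\beta$. This proves the upper bound as well.

We now leave one block out, in the way \cite{Cho22} leaves out one column. Let $R=(A^0-\omega)^{-1}$, $R_-=(A^0-Y_1Y_1^\top-\omega)^{-1}$ and $\Theta_1=I_m-Y_1^\top RY_1$. The resolvent identity gives
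\[
Y_1^\top R=\Theta_1Y_1^\top R_-,\qquad R_--R=R_-Y_1\Theta_1Y_1^\top R_- .
\]
Replacing $A$ by $A^0$ changes $\E R_A$ and $\E[AR_A]$ by $O_\beta(e^{-cp})$. Outside an event of probability $e^{-p}$, the $m\times m$ matrix $\Theta_1$ agrees with its capped version, which is an $O_\beta(p^{-1/2})$-Lipschitz function of the $\xi_i$. Let $\Theta=\E\Theta_1$. By \eqref{Net},
\[
\E\|\Theta_1-\Theta\|^2=O_\beta(1/k),\qquad \E\|Y_1^\top x\|^4\leq C\|x\|^4/k^2\quad\text{for deterministic }x .
\]
The matrix $R_-$ is independent of $Y_1$, and $\|R_-\|\leq1/\beta$. By H\"older's inequality, we get in spectral norm $\E R_-=\bG+O_\beta(1/k)$, $\E[Y_1\Theta Y_1^\top]=O_\beta(1/k)$, and
\[
\E[A^0R]=\frac k2\,\E[Y_1\Theta_1Y_1^\top R_-]=\frac k2\,\E[Y_1\Theta Y_1^\top]\,\bG+O_\beta(k^{-1/2}).
\]
With \eqref{SG}, this shows that $S=\frac k2\E[Y_1\Theta Y_1^\top]+O_\beta(k^{-1/2})$.

The matrix $-\Im\Theta=\E[Y_1^\top(\Im R)Y_1]$ is positive semi-definite. Diagonalizing it and using Assumption \ref{AssBlocks}(3), we obtain
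\[
\Im\omega\geq-\Im S\geq\frac k{2Ln}\Tr(-\Im\Theta)-O_\beta(k^{-1/2}).
\]
On the other hand, by \eqref{SG},
\[
\frac k2\Tr(-\Im\Theta)=\Im\E\Tr(A^0R)=\frac p2\int\frac{\lambda\eta}{|\lambda-z|^2}\,\nu(d\lambda)+O_\beta(pe^{-cp}).
\]
The integral is at least $c$, because $\nu$ is carried by $\R^+$ and $\nu(d\lambda)\geq d\lambda/L$ on $I\subset[1/L,L]$. This gives the claimed bound with $\beta_0$ independent of $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Blocks}]
For $E\in I$ and $\eta\leq1$, the lower bound on $\nu$ gives $\rho\geq c$, and Lemma \ref{BlockReg} gives $\rho\leq\|\bG\|\leq C$. By the same lemma, $\bG$ is a regular equivalent, with $\theta_A=\theta_B=i$ and no error in (c). The matrices $A$ and $B$ are independent, and regularly concentrated by Lemma \ref{BlockND}. Theorems \ref{Main} and \ref{Kolmo} therefore apply to $A+B$, which equals $K$ w.o.p.
\end{proof}

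\end{document}
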